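# Four Interior Point Trajectories for Convex Semidefinite Programming and a Sharp Degree Threshold for Affine Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qian, Liao and Sun analyzed four interior point trajectories for convex semidefinite programming (SDP). They obtained convergence of the first two for linear objectives, of the third when the largest rank of an optimal solution is one, and of the fourth without such restrictions. We consider strictly feasible problems that have an optimal solution, with no condition on ranks, level sets, nondegeneracy or strict complementarity. If the objective is convex and real analytic on the whole matrix space, the second and third trajectories converge to optimal solutions of maximal rank, and the third has the same limit as the fourth. The first (affine scaling) trajectory converges to such a solution under a splitting condition on the leading nonlinear terms of the objective. Every convex polynomial of degree less than eight satisfies this condition. The bound is exact: we construct a convex polynomial of degree eight for which an affine scaling trajectory accumulates on a circle of optimal solutions.

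**Key words:** *affine scaling, continuous trajectory, convex semidefinite programming, central path, semialgebraic geometry*

**Mathematics Subject Classification:** *90C22, 90C51, 34D05*

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $U\bullet V=\operatorname{tr}(UV)$, and $\mathcal S^n_+$, $\mathcal S^n_{++}$ for the positive semidefinite and positive definite ones. We are concerned with the problem

$$\min\ f(X)\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{P}$$

where $f$ is convex and $\mathcal AX=(A_1\bullet X,\dots,A_m\bullet X)$. Its feasible set, optimal set and optimal value are denoted by $\mathcal P^+$, $\mathcal P^*$ and $f^*$, and $\mathcal P^{++}=\mathcal P^+\cap\mathcal S^n_{++}$. An optimal solution has *maximal rank* if no point of $\mathcal P^*$ has larger rank.

Affine scaling trajectories converge for linear programs [1]. Qian and Liao [15] extended this to linearly constrained convex programs with an analytic objective and a bounded optimal set. In SDP, the central path converges for linear objectives [11] and for analytic ones [10, 13]. These SDP proofs use the fact that the path solves a system of analytic equations, a description that is not available for the affine scaling trajectory of a nonlinear objective.

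That trajectory is a Hessian Riemannian gradient flow in the sense of Alvarez, Bolte and Brahic [2]. Their convergence theorem for nonlinear objectives requires a Bregman function, which excludes $-\ln\det$. The recent theorem of Chen, Fan and So [5] concerns separable kernels with closed domain. For logarithmic barriers, De Marchi, Malitsky and Taylor [7] bound the objective error by $O(\ln t/t)$. Bolte and Pauwels [4] obtained a nonconvergent flow from a specially built kernel.

To state the four systems of Qian, Liao and Sun [16], define the following operators on $\mathcal S^n$, for $X\succ0$ and $\gamma\in\{\frac12,1\}$:

$$\mathcal G_\gamma U=\tfrac12(XUX^\gamma+X^\gamma UX),\qquad \Pi_\gamma=\mathcal G_\gamma-\mathcal G_\gamma\mathcal A^*(\mathcal A\mathcal G_\gamma\mathcal A^*)^{-1}\mathcal A\mathcal G_\gamma .$$

The ordinary differential equation (ODE) systems (1.2)–(1.5) of [16] are

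$$\dot X=-\Pi_1\nabla f(X),\tag{T1}$$
$$\dot X=-\big(I+t\,\Pi_1\nabla^2f(X)\big)^{-1}\Pi_1\nabla f(X),\tag{T2}$$
$$\dot X=-\Pi_{1/2}\nabla f(X),\tag{T3}$$
$$\dot X=-\big(I+t\,\Pi_{1/2}\nabla^2f(X)\big)^{-1}\Pi_{1/2}\nabla f(X),\tag{T4}$$

each with $X(t_0)=X^0\in\mathcal P^{++}$ and $t_0>0$. System (T1) defines the affine scaling trajectory. Theorems 4.1, 4.2 and 4.6 of [16] give, respectively, convergence of (T3) when the maximal rank is one, of (T4) for $f\in C^3$, and of (T1) and (T2) for linear $f$.

We extend the conclusion known for (T4) to the other three systems, and we locate the polynomial degree at which this becomes impossible. Our hypothesis is that $f$ has a *principal part* at one optimal solution (Definition 2.2). Every convex real analytic function on $\mathcal S^n$ has one. Under Assumptions 1 and 2 below, the results are as follows.

1. If $f$ has a principal part, then (T2) and (T3) converge to optimal solutions of maximal rank. The solution of (T1) is bounded, its objective error is $O(1/t)$, and its cluster points are optimal solutions of maximal rank.
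2. If the principal part *splits*, then (T1) converges as well, and it is asymptotic to the central path of an explicit modified objective. This covers convex polynomials of degree less than eight, functions $\phi(\mathcal BX)$ with $\mathcal B$ linear, $\phi\in C^2$ and $\nabla^2\phi\succ0$, convex analytic functions of one linear form, and all finite sums of these.
3. For a convex polynomial of degree eight, (T1) can fail to converge, even when the level sets are bounded.

Items 2 and 3 are the main results. Items 1 and 2 contain Theorem 4.6 of [16]. We also recover Theorem 4.2 of [16] for $f\in C^2$ and identify the limit. For (T3) we exchange the rank condition of [16] for a condition on $f$, so neither statement contains the other.

Section 2 integrates the four systems and studies principal parts. Section 3 bounds the trajectories and describes their cluster points. Section 4 contains the convergence theorems and the example of degree eight, and Section 5 concludes.

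## 2 Properties of the Trajectories and of the Objective

Two assumptions are in force everywhere.

**Assumption 1.** *The sets $\mathcal P^*$ and $\mathcal P^{++}$ are nonempty, and $A_1,\dots,A_m$ are linearly independent.*

**Assumption 2.** *The function $f$ is convex and continuous on $\mathcal S^n_+$, and $C^2$ on $\mathcal S^n_{++}$.*

We write $U\equiv V$ when $U-V\in\operatorname{span}\{A_1,\dots,A_m\}$. Put

$$h(X)=-\ln\det X\ \text{ for (T1), (T2)},\qquad h(X)=-4\operatorname{tr}X^{1/2}\ \text{ for (T3), (T4)}.$$

The gradients are $-X^{-1}$ and $-2X^{-1/2}$. In an eigenbasis of $X$, the Hessians multiply the $(i,j)$ entry of a matrix by $1/(\lambda_i\lambda_j)$ and by $2/(\lambda_i\lambda_j^{1/2}+\lambda_i^{1/2}\lambda_j)$. Thus $\nabla^2h=\mathcal G_\gamma^{-1}$, and $V=-\Pi_\gamma U$ means that $\mathcal AV=0$ and $\nabla^2h(X)V+U\equiv0$.

Let $P=\nabla h(X^0)+t_0\nabla f(X^0)$. The solutions of (T1) and (T3) are therefore the $C^1$ curves in $\mathcal P^{++}$ that start at $X^0$ and satisfy

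$$\nabla h(X(t))+t_0\nabla f(X^0)+\int_{t_0}^t\nabla f(X(s))\,ds\equiv P.\tag{2.1}$$

For (T2) and (T4) the corresponding condition is

$$\nabla h(X(t))+t\nabla f(X(t))\equiv P.\tag{2.2}$$

We use the Bregman distance $D(Y,X)=h(Y)-h(X)-\nabla h(X)\bullet(Y-X)\ge0$. Up to terms depending only on $Y$, it equals

$$\ln\det X+X^{-1}\bullet Y\qquad\text{or}\qquad 2\operatorname{tr}X^{1/2}+2X^{-1/2}\bullet Y,\tag{2.3}$$

which are potential functions of [16]. We also set

$$e(t)=f(X(t))-f^*,\qquad \Psi(X)=t_0f(X)+h(X)-P\bullet X.$$

The first theorem uses standard arguments; see [2, 16].

**Theorem 2.1.** *Each of (T1)–(T4) has a unique solution on $[t_0,\infty)$. It stays in $\mathcal P^{++}$, and $e(t)\to0$. For (T2) and (T4), $X(t)$ minimizes $(t-t_0)f+\Psi$ over $\mathcal P^+$.*

*Proof.* The right sides of (T1) and (T3) are locally Lipschitz on $\mathcal S^n_{++}$. For $Y\in\mathcal P^+$ with $h(Y)$ finite, (2.1) gives

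$$\dot e=-\nabla^2h(X)\dot X\bullet\dot X\le0,\qquad \frac d{dt}D(Y,X)=\nabla f(X)\bullet(Y-X)\le f(Y)-f(X).\tag{2.4}$$

Hence $D(X^0,X(t))\le(t-t_0)e(t_0)$. Since $X^{-\gamma}\bullet X^0\ge\lambda_{\min}(X^0)\operatorname{tr}X^{-\gamma}$, formula (2.3) confines $X(t)$ to a compact subset of $\mathcal S^n_{++}$ on bounded time intervals. So the solution is global. Integrating (2.4) gives $(t-t_0)(f(X(t))-f(Y))\le D(Y,X^0)$.

Now consider (T2) and (T4). Convexity of $f$ gives $\Psi(X)-\Psi(X^0)\ge D(X,X^0)$, which is nonnegative and tends to infinity with $\|X\|$. So $(t-t_0)f+\Psi$ has a minimizer on $\mathcal P^+$.

This minimizer is positive definite. For the logarithmic kernel this is clear. For the other kernel, moving a singular $X$ a fraction $s$ of the way to $X^0$ increases $\operatorname{tr}X^{1/2}$ by at least $\sqrt{s\lambda_{\min}(X^0)}-O(s)$, while the remaining terms increase by at most $O(s)$.

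By strict convexity, the minimizer is the only solution of (2.2) in $\mathcal P^{++}$. It is $C^1$ in $t$ by the implicit function theorem. Minimality gives $(t-t_0)(f(X(t))-f(Y))\le\Psi(Y)-\Psi(X^0)$.

In all four cases $\limsup f(X(t))\le f(Y)$ for every $Y\in\mathcal P^{++}$, and this set is dense in $\mathcal P^+$. □

We next describe the objectives. Given a Euclidean space $E=E_1\times\dots\times E_N$ and rational numbers $p_j>1$, let $\Lambda$ act on $E_j$ as multiplication by $1/p_j$. Thus $t^\Lambda z=(t^{1/p_j}z_j)_j$. The $p_j$ need not be distinct, and $E=\{0\}$ is allowed.

**Definition 2.2.** The function $f$ has a *principal part* $q$ at $\bar X\in\mathcal P^+$ if there are such $E$ and $\Lambda$, a matrix $C\in\mathcal S^n$, a linear map $\mathcal B:\mathcal S^n\to E$, and a convex $C^1$ function $g$ on an open convex set containing $\mathcal B(\mathcal P^+-\bar X)$, for which

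$$f(X)=f(\bar X)+C\bullet(X-\bar X)+g(\mathcal B(X-\bar X))\qquad(X\in\mathcal P^+),\tag{2.5}$$

$$g_t(\zeta):=t\,g(t^{-\Lambda}\zeta)\longrightarrow q(\zeta)\qquad(t\to\infty,\ \zeta\in E),\tag{2.6}$$

where $q$ is $C^1$, semialgebraic, and positive away from $0$. The principal part *splits* if $q(\zeta)=\sum_jq_j(\zeta_j)$ with $q_j(0)=0$.

Put $\rho(z)=\sum_j\|z_j\|^{p_j}$ and $p_j^*=p_j/(p_j-1)$, and let $\nabla_j$ be the gradient with respect to the $j$th block.

**Lemma 2.3.** *In Definition 2.2, $q$ is convex, $q(s^\Lambda\zeta)=sq(\zeta)$ for $s>0$, and $\nabla g_t\to\nabla q$ uniformly on bounded sets. Moreover $g(0)=0$, $\nabla g(0)=0$, and there is $c>0$ with*

$$\rho(z)+\sum_j\|\nabla_jg(z)\|^{p_j^*}\le c\,g(z)\quad\text{for $z$ near }0.\tag{2.7}$$

*Finally, $g>0$ away from $0$, and $g(z_k)\to0$ implies $z_k\to0$.*

*Proof.* Convexity and homogeneity of $q$ follow from (2.6). If differentiable convex functions converge pointwise to a differentiable function on an open convex set, then the functions and their gradients converge uniformly on compact subsets [17, Theorems 10.8 and 25.7]. This applies to $g_t$ on every ball.

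Formula (2.5) gives $g(0)=0$. Since $t\,t^{-\Lambda}\nabla g(0)=\nabla g_t(0)$ is bounded as $t\to\infty$ and $p_j>1$, we have $\nabla g(0)=0$.

For small $z\ne0$, take $t=1/\rho(z)$ and $\zeta=t^\Lambda z$. Then $\rho(\zeta)=1$, and

$$g(z)=\rho(z)g_t(\zeta),\qquad \|\nabla_jg(z)\|^{p_j^*}=\rho(z)\|\nabla_jg_t(\zeta)\|^{p_j^*}.$$

Uniform convergence on the compact set $\{\rho=1\}$ proves (2.7). The last assertions follow because $g$ is nondecreasing along rays from $0$. □

Part (a) of the next theorem is essentially Schulz's normal form for convex functions of finite type [18]. We include the proof because part (b) uses it.

**Theorem 2.4.** *(a) A convex real analytic function on $\mathcal S^n$ has a principal part at every point of $\mathcal P^+$.*

*(b) A finite sum of functions of the following kinds has a split principal part at every point of $\mathcal P^+$:*

1. *convex polynomials on $\mathcal S^n$ of degree less than eight;*
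2. *$\phi(\mathcal BX)$, where $\mathcal B$ is linear and $\phi$ is $C^2$ with positive definite Hessian on an open convex set containing $\mathcal B\mathcal S^n_+$;*
3. *$\phi(B\bullet X)$, where $\phi$ is convex and real analytic on $\mathbb R$.*

*Proof.* (a) Let $C=\nabla f(\bar X)$ and $g(U)=f(\bar X+U)-f(\bar X)-C\bullet U\ge0$. The zero set $\mathcal N$ of $g$ is convex and contains $0$, so analyticity along lines makes it a subspace. A finite convex function that is constant on a line is constant on each parallel line. Thus (2.5) holds with $\mathcal B$ the orthogonal projection onto $E=\mathcal N^\perp$. We may assume $E\neq\{0\}$.

For $0\ne z\in E$, the function $s\mapsto g(sz)$ vanishes at $0$ to a finite even order. By convexity the sets

$$V_k=\{z\in E: g(sz)=O(s^k)\text{ as }s\to0\},\qquad k=2,4,\dots,$$

are subspaces, and they decrease from $E$ to $\{0\}$. Let the $E_j$ be the nonzero spaces among $V_k\cap V_{k+2}^\perp$, and let $p_j$ be the corresponding values of $k$. For each fixed $\zeta$,

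$$0\le g_t(\zeta)\le\frac tN\sum_jg(Nt^{-1/p_j}\zeta_j)=O(1).$$

Give the coordinates of $E_j$ the weight $1/p_j$. Taylor's formula of order $\max p_j$ yields a finite expansion $g_t(\zeta)=\sum_dt^{1-d}g_{[d]}(\zeta)+o(1)$, where $g_{[d]}$ collects the monomials of weighted degree $d$. Boundedness forces $g_{[d]}=0$ for $d<1$. So $g_t$ converges to the nonnegative convex polynomial $q=g_{[1]}$.

By construction, $q>0$ on each $E_j\setminus\{0\}$. The zero set of $q$ is a subspace invariant under $s^\Lambda$. As the $p_j$ are distinct, it is the sum of its intersections with the $E_j$, and hence it is $\{0\}$.

(b) Sums are handled by taking the product of the spaces $E$ and adding the functions $g$. For the second kind, Taylor's formula gives a principal part with $N=1$ and $p_1=2$. For the third kind, the construction in (a) has $\dim E\le1$.

For the first kind, the construction in (a) gives $p_j\in\{2,4,6\}$. Call the corresponding blocks $x,y,w$; some may be absent. A monomial of $q$ has block degrees $(i,j,k)$ with $i/2+j/4+k/6=1$. The only mixed possibilities are

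$$(1,0,3),\qquad(0,2,3),\qquad(1,2,0).$$

The matrix $\nabla^2_{ww}q\succeq0$ is the sum of a part linear in $w$ and a part quartic in $w$. Replacing $w$ by $sw$ and letting $s\to0$ from both sides shows that the linear part vanishes. This eliminates the first two possibilities. Then $\nabla^2_{yy}q(x,0,0)$ is linear in $x$ and positive semidefinite for all $x$. It therefore vanishes, which eliminates the third. □

## 3 Optimality and Rank of the Cluster Points

The following hypothesis will be invoked explicitly when it is needed.

**Assumption 3.** *The function $f$ has a principal part at some $X^*\in\mathcal P^*$.*

Under Assumption 3, put

$$\ell=C\bullet(X-X^*),\qquad z=\mathcal B(X-X^*),\qquad\zeta=t^\Lambda z,\qquad K=t\,e(t).$$

Optimality of $X^*$ and $\nabla g(0)=0$ give $\ell\ge0$ on $\mathcal P^+$. Since $f-f^*=\ell+g(z)$, a feasible point is optimal exactly when $\ell=0$ and $z=0$. By Theorem 2.1 and Lemma 2.3, $z\to0$ along each trajectory.

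From now on **a prime denotes $t\,d/dt$**, and $c,c_1,\dots$ are positive constants independent of $t$. We use Gronwall's lemma in this form: if $\varphi'\le-c\varphi+\beta(t)$ for large $t$, then $\limsup\varphi\le c^{-1}\limsup\beta$.

On $\mathcal P^{++}$ we have $\nabla f(X)\equiv C+\mathcal B^*\nabla g(z)$. Hence both (2.1) and (2.2) take the form

$$-\nabla h(X)\equiv tC+\mathcal B^*t^\Lambda v-P.\tag{3.1}$$

For (T2) and (T4), $v=\nabla g_t(\zeta)$. For (T1) and (T3), with $u^0=t_0\nabla g(\mathcal B(X^0-X^*))$,

$$v=t^{-\Lambda}\Big(u^0+\int_{t_0}^t\nabla g(z(s))\,ds\Big),\qquad v'=\nabla g_t(\zeta)-\Lambda v.\tag{3.2}$$

**Lemma 3.1.** *Let Assumption 3 hold and put $W=\sum_j\|v_j\|^{p_j^*}$. For large $t$, each trajectory satisfies $\rho(\zeta)\le cK$ and $|\langle v,\zeta\rangle|\le W+cK$. For (T1) and (T3) we also have*

$$W'\le c_1K-c_2W.\tag{3.3}$$

*Proof.* Multiplying (2.7) by $t$ gives $\rho(\zeta)+\sum_j\|\nabla_jg_t(\zeta)\|^{p_j^*}\le cK$. Young's inequality gives $|\langle v,\zeta\rangle|\le W+\rho(\zeta)$. By (3.2),

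$$\big(\|v_j\|^{p_j^*}\big)'\le p_j^*\|v_j\|^{p_j^*-1}\big(\|\nabla_jg_t(\zeta)\|-\|v_j\|/p_j\big),$$

and a second use of Young's inequality gives (3.3). □

For the logarithmic kernel, set $R=X^{-1}\bullet X^*\ge0$ and $\Phi=\ln\det X+R$. Here $P\equiv-(X^0)^{-1}+t_0C+\mathcal B^*u^0$. The inner product of (3.1) with $X-X^*$ is therefore

$$R+(X^0)^{-1}\bullet X+(t-t_0)\ell+\langle v,\zeta\rangle=n+(X^0)^{-1}\bullet X^*+\langle u^0,z\rangle.\tag{3.4}$$

Along any differentiable curve in $\mathcal S^n_{++}$,

$$\Phi'=(X^{-1})'\bullet(X^*-X).\tag{3.5}$$

**Theorem 3.2.** *Let Assumption 3 hold. Along (T1) and (T2), the quantities $X$, $R$, $v$, $\zeta$ are bounded and $e(t)=O(1/t)$. Every cluster point is an optimal solution of maximal rank.*

*Proof.* For (T2), $\langle v,\zeta\rangle=t\langle\nabla g(z),z\rangle\ge tg(z)\ge0$. The right side of (3.4) is bounded, so $R$, $X$ and $K$ are bounded. Lemmas 3.1 and 2.3 then bound $\zeta$ and $v$.

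For (T1) we begin with an estimate of the kind used in [7, Section 4.2]. By (2.1) and (3.5), $\Phi'=t\nabla f(X)\bullet(X^*-X)\le-K$. By (2.4),

$$\|X^{-1/2}X'X^{-1/2}\|_F^2=-t^2\dot e=K-K'.$$

Hence $|(\ln\det X)'|\le\sqrt{n(K-K')}\le\frac12(n+K-K')$, and so

$$(R+K/2)'\le(n-K)/2.$$

Let $V=R+K/2+W/(4c_1)$. For large $t$, (3.3) gives

$$V'\le\frac n2-\frac K4-\frac{c_2}{4c_1}W.$$

On the other hand, (3.4) and Lemma 3.1 give $V\le c(1+K+W)$. Thus $V'\le c_3-c_4V$, and $V$ is bounded. This bounds $R$, $K$, $v$ and $\zeta$, and then (3.4) bounds $X$.

Cluster points are optimal by Theorem 2.1. For $\tilde X\in\mathcal P^*$, the inner product of (3.1) with $\tilde X-X^*$ gives

$$X^{-1}\bullet\tilde X=R-P\bullet(\tilde X-X^*)\le M$$

for some constant $M$. Therefore $\tilde X\preceq MX(t)$, and the range of every cluster point contains that of $\tilde X$. □

**Example.** Assumption 3 cannot be omitted from Theorem 3.2. Let $X=\operatorname{diag}(x,y)$ and $f=x^2/(1+y)$. System (T1) is $\dot x=-2x^3/(1+y)$, $\dot y=x^2y^2/(1+y)^2$, and it conserves $\frac12\ln x+\ln y-1/y$. If $y$ were bounded, then $e\to0$ would force $x\to0$, contradicting the conservation law. So the trajectory is unbounded.

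The next theorem appears in [16] under stronger smoothness. It does not need Assumption 3.

**Theorem 3.3.** *The solutions of (T3) and (T4) are bounded, and their cluster points are optimal solutions of maximal rank.*

*Proof.* Fix $\tilde X\in\mathcal P^*$. For (T3), $D(\tilde X,X(t))$ is nonincreasing by (2.4). So (2.3) bounds $X$ and $X^{-1/2}\bullet\tilde X$. For (T4), Theorem 2.1 gives

$$(t-t_0)e(t)+\Psi(X(t))\le\Psi(\tilde X),\tag{3.6}$$

so $X$ is bounded. By (2.2) and convexity, $2X^{-1/2}\bullet(\tilde X-X)\le-P\bullet(\tilde X-X)$, so $X^{-1/2}\bullet\tilde X$ is bounded too.

In both cases $\tilde X\preceq MX(t)^{1/2}$ for some $M$, and we conclude as in Theorem 3.2. □

## 4 Convergence of the Trajectories

Theorem 4.1 treats (T3) and (T4), and Theorem 4.3 treats (T2). The main results, Theorems 4.5 and 4.6, concern (T1).

The function $-\operatorname{tr}X^{1/2}$ is strictly convex on $\mathcal S^n_+$. Indeed, the matrices of an open segment have a common range, and on that range the Hessian formula of Section 2 applies. For this kernel the coercive function $\Psi$ thus has a unique minimizer on $\mathcal P^*$, namely

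$$X_P=\operatorname*{argmin}_{X\in\mathcal P^*}\big\{-4\operatorname{tr}X^{1/2}-P\bullet X\big\}.$$

**Theorem 4.1.** *The solution of (T4) converges to $X_P$, which has maximal rank, and $e(t)=o(1/t)$. Under Assumption 3, the same is true of (T3).*

*Proof.* For (T4) we use the usual argument for kernels that are continuous up to the boundary; compare [6]. Take $\tilde X=X_P$ in (3.6). Every cluster point minimizes $\Psi$ on $\mathcal P^*$, so $X(t)\to X_P$. Then (3.6) gives $te(t)\to0$. The rank statement follows from Theorem 3.3.

For (T3), (2.4) with $Y=X^*$ shows that the nonincreasing function $e$ is integrable. Hence $K\to0$. Lemma 3.1 now gives $W\to0$ and $\langle v,\zeta\rangle\to0$. By convexity and (3.1),

$$[h(X)-P\bullet X]-[h(X_P)-P\bullet X_P]\le(\nabla h(X)-P)\bullet(X-X_P)=-t\ell-\langle v,\zeta\rangle\le o(1).$$

So $X_P$ is the only cluster point of the bounded trajectory. □

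We turn to the kernel $h=-\ln\det$, and we suppose that Assumption 3 holds through Theorem 4.5. As in the treatment of the central path in [11], we use real algebraic geometry. The following facts are standard [3, 8].

- **(S1)** Sets defined by first-order formulas from semialgebraic data are semialgebraic. An unbounded semialgebraic subset of $[t_0,\infty)$ contains a half-line.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** For large $t$, a bounded semialgebraic function $\varphi(t)$ is a convergent power series in $t^{-1/k}$ for some integer $k\ge1$. In particular it has a limit, and $\varphi'=t\dot\varphi\to0$.

Call a curve $(X(t),v(t))\in\mathcal P^{++}\times E$, defined for large $t$, *admissible* if it satisfies (3.1) and both $v$ and $\zeta$ are bounded. By (3.4), $X$ and $R$ are then bounded. The solutions of (T1) and (T2) are admissible by Theorem 3.2.

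For a second admissible curve $(Y,\hat v)$ we mark the associated quantities with hats. Subtracting the two copies of (3.1) gives

$$D(X,Y)+D(Y,X)=\langle v-\hat v,\hat\zeta-\zeta\rangle.\tag{4.1}$$

Note also that $D(Y,X)=\sum_i(\mu_i-1-\ln\mu_i)$, where the $\mu_i$ are the eigenvalues of $X^{-1}Y$. So $D(Y,X)\to0$ implies $Y^{-1/2}XY^{-1/2}\to I$, and hence $X-Y\to0$.

**Lemma 4.2.** *Let $\hat q:E\to\mathbb R$ be convex, $C^1$, semialgebraic and positive away from $0$, with $\hat q(s^\Lambda\zeta)=s\hat q(\zeta)$ for $s>0$. For $t\ge t_0$, the problem*

$$\min_{X\in\mathcal P^{++}}\ t\big[C\bullet X+\hat q(\mathcal B(X-X^*))\big]-P\bullet X-\ln\det X\tag{4.2}$$

*has a unique solution $Y(t)$. With $\hat v=\nabla\hat q(\hat\zeta)$, the curve $(Y,\hat v)$ is admissible and semialgebraic. In particular, $Y(t)$ converges.*

*Proof.* Up to a constant, the objective equals

$$(t-t_0)\ell+\big[t\hat q(z)-\langle u^0,z\rangle\big]+D(X,X^0).$$

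The bracket is bounded below because $\hat q\ge c\rho$ and $p_j>1$. The last term is strictly convex and has compact sublevel sets in $\mathcal S^n_{++}$. So $Y(t)$ exists and is unique.

Its optimality condition is (3.1) with $\hat v=\nabla\hat q(\hat\zeta)$. This condition is semialgebraic because the $p_j$ are rational. By (3.4),

$$c\rho(\hat\zeta)\le\hat q(\hat\zeta)\le\langle\hat v,\hat\zeta\rangle\le c_3(1+\|\hat\zeta\|).$$

Thus $\hat\zeta$ and $\hat v$ are bounded. Then $Y$ is bounded, and it converges by (S3). □

**Theorem 4.3.** *Under Assumption 3, the solution of (T2) converges to an optimal solution of maximal rank. Moreover $Y^{-1/2}XY^{-1/2}\to I$, where $Y$ is the path (4.2) with $\hat q=q$.*

*Proof.* By Lemma 2.3 and Theorem 3.2, $v=\nabla q(\zeta)+o(1)$. Since $\hat v=\nabla q(\hat\zeta)$ and $\nabla q$ is monotone, the right side of (4.1) is at most $o(1)$. Hence $D(Y,X)\to0$. Lemma 4.2 and Theorem 3.2 finish the proof. □

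For (T1), the vector $v$ depends on the whole past of the trajectory, and another argument is needed. Define

$$\sigma=t\ell+\langle\Lambda v,\zeta\rangle.$$

Along a differentiable admissible curve, $(X^{-1})'\equiv tC+\mathcal B^*t^\Lambda(v'+\Lambda v)$. So (3.5) becomes

$$\Phi'=-\sigma-\langle v',\zeta\rangle.\tag{4.3}$$

The next lemma shows that the limiting value of $\sigma$ does not depend on the admissible curve. Obtaining asymptotic identities for a gradient trajectory by testing them on semialgebraic curves is in the spirit of [12].

**Lemma 4.4.** *If $(X,v)$ is admissible, and $(Y,\hat v)$ is admissible and semialgebraic, then $\sigma-\hat\sigma\to0$.*

*Proof.* First suppose that $(X,v)$ is semialgebraic too. By (4.1), $D(Y,X)$ is bounded, so $\det X/\det Y$ lies between two positive constants. Applying (S3) to this ratio, to $R$ and to $\hat R$ gives $(\Phi-\hat\Phi)'\to0$. Also $v'\to0$ and $\hat v'\to0$ by (S3). Now (4.3) gives the claim.

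In general, let $M$ bound $\|v\|$ and $\|\zeta\|$, and suppose that $|\sigma-\hat\sigma|\ge\delta>0$ at arbitrarily large times. Consider the set of all triples $(t,X,v)$, with $X\in\mathcal P^{++}$, that satisfy (3.1) and

$$\|v\|\le M,\qquad\|\zeta\|\le M,\qquad|\sigma-\hat\sigma(t)|\ge\delta.$$

This set is semialgebraic, and its projection to the $t$-axis is unbounded. By (S1) and (S2), it contains a semialgebraic admissible curve. That contradicts the first case. □

**Theorem 4.5.** *Suppose that $f$ has a split principal part $q=\sum_jq_j$ at some optimal solution. Then the solution of (T1) converges to an optimal solution of maximal rank. Moreover*

$$Y(t)^{-1/2}X(t)Y(t)^{-1/2}\to I,$$

*where $Y$ is the path (4.2) with $\hat q(\zeta)=\sum_jp_jq_j(\zeta_j)$.*

We construct a Lyapunov function in the rescaled variables, an approach familiar from the study of self-similar blow-up [9]. It is built from averaged linearizations, as in dual averaging [14], with a different averaging rate for each block.

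*Proof.* Each $q_j$ is convex and positively homogeneous of degree $p_j$, so $\langle\nabla q_j(\eta),\eta\rangle=p_jq_j(\eta)$. By (3.2), Lemma 2.3 and the boundedness of $\zeta$,

$$v_j'=\nabla q_j(\zeta_j)-v_j/p_j+\varepsilon_j(t),\qquad\varepsilon_j(t)\to0.\tag{4.4}$$

Define scalar functions $a_j$ and $\psi_j$ by

$$a_j'=(p_j-1)q_j(\zeta_j)-a_j/p_j,\qquad a_j(t_0)=0,$$

$$\psi_j(t,\eta)=p_jq_j(\eta)-\langle v_j(t),\eta\rangle+a_j(t),\qquad\eta\in E_j.$$

*Step 1: a lower bound for $\psi_j$.* For fixed $\eta$, (4.4) and Euler's identity give

$$\psi_j'=-\psi_j/p_j+\big[q_j(\eta)-q_j(\zeta_j)-\langle\nabla q_j(\zeta_j),\eta-\zeta_j\rangle\big]-\langle\varepsilon_j,\eta\rangle.$$

The bracket is nonnegative. Hence

$$\psi_j(t,\eta)\ge\Big(\frac{t_0}t\Big)^{1/p_j}\psi_j(t_0,\eta)-\|\eta\|\int_{t_0}^t\Big(\frac st\Big)^{1/p_j}\|\varepsilon_j(s)\|\,\frac{ds}s.$$

It follows that

$$\psi_j(t,\eta)\ge-o(1)\quad\text{uniformly for bounded }\eta.\tag{4.5}$$

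*Step 2: the Lyapunov function.* Put $\hat a=\langle\hat v,\hat\zeta\rangle-\hat q(\hat\zeta)$ and

$$\Delta=\Phi-\hat\Phi+\sum_ja_j-\hat a.$$

By the definition of $D$ and by (3.1),

$$\Phi-\hat\Phi=D(Y,X)-(X^{-1}-Y^{-1})\bullet(Y-X^*)=D(Y,X)-\langle v-\hat v,\hat\zeta\rangle.$$

Therefore

$$\Delta=D(Y,X)+\sum_j\psi_j(t,\hat\zeta_j).\tag{4.6}$$

Since $\hat v=\nabla\hat q(\hat\zeta)$, convexity of $\hat q$ and (4.1) give

$$\sum_j\big[\psi_j(t,\zeta_j)-\psi_j(t,\hat\zeta_j)\big]=\hat q(\zeta)-\hat q(\hat\zeta)-\langle v,\zeta-\hat\zeta\rangle\ge\langle\hat v-v,\zeta-\hat\zeta\rangle\ge D(Y,X).$$

Together with (4.6), this yields

$$\Delta\le\sum_j\psi_j(t,\zeta_j).\tag{4.7}$$

*Step 3: decay.* By (S3), $\hat v'\to0$ and $\hat a'\to0$. Using (4.3), Lemma 4.4 and then (4.4), we obtain

$$\Delta'=-\langle v',\zeta\rangle+\sum_ja_j'+o(1)=-\sum_j\frac{\psi_j(t,\zeta_j)}{p_j}+o(1).$$

Let $p=\max_jp_j$. By (4.5) and (4.7),

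$$\Delta'\le-\frac1p\sum_j\psi_j(t,\zeta_j)+o(1)\le-\frac\Delta p+o(1).$$

Thus $\limsup\Delta\le0$. Now (4.5) and (4.6) give $D(Y,X)\to0$. Lemma 4.2 and Theorem 3.2 complete the proof. □

In degree eight, a principal part can contain mixed terms. We show that such terms can make the trajectory rotate forever.

**Theorem 4.6.** *There is a problem (P) satisfying Assumption 1, with bounded level sets and with $f$ a convex polynomial of degree eight on $\mathcal S^n$, for which the cluster points of a solution of (T1) form a circle.*

*Proof.* We use variables $\xi=(\alpha,\beta,x,y,w)\in\mathbb R^2\times\mathbb C^3$, regarded as a real Euclidean space. For a complex variable, $\nabla_x=\partial_{\operatorname{Re}x}+i\,\partial_{\operatorname{Im}x}$.

*Step 1: the feasible set.* With $\tau=(8-i)/10$, define the Hermitian matrices

$$M_1=\begin{pmatrix}1&\beta&y\\ \beta&\frac{21}{20}\alpha&\tau x\\ \bar y&\bar\tau\bar x&3\alpha\end{pmatrix},\qquad M_2=\begin{pmatrix}3\alpha&\beta&y\\ \beta&1&w\\ \bar y&\bar w&1\end{pmatrix}.$$

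Their determinants are

$$\det M_1=\big(\tfrac{21}{20}\alpha-\beta^2\big)(3\alpha-|y|^2)-|\tau x-\beta y|^2,$$
$$\det M_2=3\alpha(1-|w|^2)-\beta^2-|y|^2+2\beta\operatorname{Re}(\bar yw).$$

For $M=U+iV$ Hermitian, the real symmetric matrix $\tilde M=\begin{pmatrix}U&-V\\V&U\end{pmatrix}$ has the same eigenvalues with doubled multiplicities. For a positive integer $k$ to be chosen later, put

$$X(\xi)=\operatorname{diag}(\tilde M_1,\tilde M_2,\alpha I_{2k},\beta I_{2k}).$$

This map is affine and injective. Choose independent equations $\mathcal AX=b$ that describe its image. On the strictly feasible set, $\ln\det X(\xi)=2L(\xi)$, where

$$L=\ln\det M_1+\ln\det M_2+k\ln\alpha+k\ln\beta.$$

Given a convex polynomial $F(\xi)$, let $f$ be $2F$ composed with an affine left inverse of $X(\cdot)$. By (2.1), system (T1) becomes

$$\frac d{dt}\nabla L(\xi)=\nabla F(\xi).\tag{4.8}$$

At $\xi^0=(1,1,1,1,\frac13)$, the leading principal minors of $M_1$ are $1,\frac1{20},\frac1{20}$, and those of $M_2$ are $3,2,\frac43$. So $\xi^0$ is strictly feasible. At this point,

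$$\nabla_x\det M_1=\tfrac{3+2i}{10},\quad\nabla_y\det M_1=-\tfrac{5+2i}{10},\quad\nabla_y\det M_2=-\tfrac43,\quad\nabla_w\det M_2=0.$$

Hence, at $\xi^0$,

$$\nabla_xL=6+4i,\qquad\nabla_yL=-11-4i,\qquad\nabla_wL=0.\tag{4.9}$$

*Step 2: reduction to conditions at one point.* Define the real linear maps

$$S_t\xi=\big(t^{-1/4}\alpha,\ t^{-1/8}\beta,\ t^{-1/4+i/10}x,\ t^{-1/8+i/10}y,\ t^{i/10}w\big).$$

They act on $M_1$ and $M_2$ by diagonal congruences. So they preserve strict feasibility, and they change $L$ by an additive constant.

Let $\mathcal C$ be the convex cone of nonnegative convex polynomials $F(\alpha,\beta,x,y)$ that are invariant under $(x,y)\mapsto(e^{i\theta}x,e^{i\theta}y)$ and satisfy

$$F(s^2\alpha,s\beta,s^2x,sy)=s^8F(\alpha,\beta,x,y).$$

Such polynomials have degree at most eight, and $F(S_t\xi)=F(\xi)/t$. Consequently

$$\nabla L(S_t\xi^0)=S_t^{-T}\nabla L(\xi^0),\qquad\nabla F(S_t\xi^0)=t^{-1}S_t^{-T}\nabla F(\xi^0).$$

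The map $S_t^{-T}$ multiplies the five components by $t^{1/4}$, $t^{1/8}$, $t^{1/4+i/10}$, $t^{1/8+i/10}$ and $t^{i/10}$. By (4.9), the curve $S_t\xi^0$ satisfies the $w$-component of (4.8). It satisfies the other components provided that, at $\xi^0$,

$$\nabla_xF=\big(\tfrac14+\tfrac i{10}\big)(6+4i)=\tfrac{11}{10}+\tfrac85i,\qquad\nabla_yF=\big(\tfrac18+\tfrac i{10}\big)(-11-4i)=-\tfrac{39}{40}-\tfrac85i,\tag{4.10}$$

$$\partial_\alpha F=\tfrac14\partial_\alpha L,\qquad\partial_\beta F=\tfrac18\partial_\beta L.\tag{4.11}$$

The two numbers in (4.10) have sum $\frac18$.

*Step 3: the objective.* Let

$$H=\{(\nu_1,\nu_2)\in\mathbb C^2:\nu_1+\nu_2\in\mathbb R\},\qquad\mathcal K=\{(\nabla_xG,\nabla_yG)(\xi^0):G\in\mathcal C\}.$$

The set $\mathcal K$ is a convex cone, and rotation invariance gives $\mathcal K\subset H$. We claim that $\mathcal K$ contains the open half-space $H^+=\{\nu\in H:\nu_1+\nu_2>0\}$.

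Let $\kappa$ be the positive root of $5\kappa^2-12\sqrt7\,\kappa-84=0$, and put $\phi(r,s)=r^4+\kappa r^2s^4+s^8$. The diagonal entries of $\nabla^2\phi$ are nonnegative, and

$$\det\nabla^2\phi=8s^2\big[18\kappa r^4+(84-5\kappa^2)r^2s^4+14\kappa s^8\big]=8\kappa s^2\big(\sqrt{18}\,r^2-\sqrt{14}\,s^4\big)^2.$$

So $\phi$ is convex. Choose $r_0,s_0>0$ at which this determinant vanishes. The Hessian there has positive entries and rank one, so it equals $dd^T$ with $d_1,d_2>0$.

For $\nu\in H^+$ and $\epsilon>0$, define

$$G_\epsilon=\frac1{\pi\epsilon^2}\int_0^{2\pi}\phi\Big(r_0\alpha+\frac\epsilon{d_1}\operatorname{Re}(e^{i\theta}\bar\nu_1x),\ s_0\beta+\frac\epsilon{d_2}\operatorname{Re}(e^{i\theta}\bar\nu_2y)\Big)\,d\theta.$$

Then $G_\epsilon\in\mathcal C$. Expand $\phi$ at $(r_0,s_0)$. The linear term integrates to zero, and we obtain

$$G_\epsilon(1,1,x,y)=2\epsilon^{-2}\phi(r_0,s_0)+\tfrac12|\bar\nu_1x+\bar\nu_2y|^2+O(\epsilon),$$

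where the remainder is a polynomial whose coefficients are $O(\epsilon)$. Thus $(\nabla_xG_\epsilon,\nabla_yG_\epsilon)(\xi^0)\to(\nu_1+\nu_2)\,\nu$ as $\epsilon\to0$. Hence the closure of the cone $\mathcal K$ contains $H^+$. A convex subset of the finite-dimensional space $H$ contains the interior of its closure, which proves the claim.

We may therefore fix $G\in\mathcal C$ satisfying (4.10); it does not depend on $k$. At $\xi^0$, each of $\partial_\alpha L$ and $\partial_\beta L$ equals $k$ plus a constant. So for $k$ large there are $c_1,c_2>0$ for which

$$F=G+c_1\alpha^4+c_2\beta^8\in\mathcal C$$

satisfies both (4.10) and (4.11). This polynomial has degree eight.

*Step 4: conclusion.* We have $F\ge0$, with equality at the feasible points $(0,0,0,0,w)$, $|w|\le1$. On a feasible level set, $\alpha$ and $\beta$ are bounded, so $\operatorname{tr}X(\xi)$ and hence $X(\xi)$ are bounded. The solution of (T1) with $t_0=1$ and $X^0=X(\xi^0)$ is $X(\xi(t))$, where

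$$\xi(t)=\big(t^{-1/4},\ t^{-1/8},\ t^{-1/4+i/10},\ t^{-1/8+i/10},\ \tfrac13t^{i/10}\big).$$

Its cluster points are the matrices $X(0,0,0,0,w)$ with $|w|=\frac13$. □

**Corollary 4.7.** *Let Assumption 1 hold and let $f$ be a convex polynomial on $\mathcal S^n$. From every $X^0\in\mathcal P^{++}$, the solutions of (T2), (T3) and (T4) converge to optimal solutions of maximal rank. The same holds for (T1) if $\deg f<8$, and this bound cannot be increased.*

*Proof.* Combine Theorems 2.4, 4.1, 4.3, 4.5 and 4.6. □

## 5 Concluding Remarks

For linear objectives, (T1) and (T2) coincide. Theorems 4.3 and 4.5 describe how they differ when the principal part splits: (T2) is asymptotic to the path built from $\sum_jq_j$, and (T1) to the path built from $\sum_jp_jq_j$. Convexity forces the principal part of a polynomial to split below degree eight. In degree eight the mixed term $r^2s^4$ becomes possible, and Theorem 4.6 uses it to show that the convergence theorem of [15] does not extend from polyhedra to SDP.

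Splitting is a sufficient condition, and we do not claim that it is necessary for an individual problem. We also make no claim about the convergence of (T3) for objectives without a principal part, or about discretizations of the four systems.
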